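# A Karpelevich-Type Theorem for Cluster Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks which combinations of decay rate and oscillation frequency can occur in the disagreement within the clusters of a discrete-time averaging system with inter-cluster common influence. These combinations are the transverse eigenvalues of the system matrix. We determine their region exactly when every cluster has at most two agents, and for arbitrary cluster sizes when the clusters are the orbits of an abelian symmetry group. For general matrices and any clustering with at least two non-singleton clusters, we determine the radial gap between the region and the unit circle in every direction, up to a factor depending only on the largest cluster size. In particular, the periods of undamped modes of $K\ge2$ clusters of size $M\ge2$ are exactly the entries of the $K\times M$ multiplication table. The main tool is a version of Karpelevich's theorem for polygons with rotational symmetry, which is proved in full.

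## I. Introduction

Many distributed algorithms let each agent repeatedly replace its state by a weighted average of its neighbors' states. With constant weights, such a system reads
$$x(t+1)=Px(t),\tag{1}$$
where $P$ is an $n\times n$ stochastic matrix. In cluster consensus problems the agents are divided into groups, and agreement is sought only within each group. The standard hypothesis is inter-cluster common influence: members of one cluster assign the same total weight to each cluster. Under this hypothesis, Han, Lu and Chen [1] gave graph conditions for intra-cluster synchronization. Shang [2] introduced a submultiplicative cluster ergodicity coefficient and used it, under additional assumptions, to extend the avoiding sets condition of Blondel and Olshevsky [3].

An ergodicity coefficient bounds the moduli of the eigenvalues that govern disagreement, but it ignores their arguments. For a single cluster, the interplay of modulus and argument is classical. Dmitriev and Dynkin [4] translated it into a problem on invariant polygons, and Karpelevich [5] found the set of all eigenvalues of $n\times n$ stochastic matrices. Modern formulations and realizing matrices appear in [6]–[8], and Verbeken and Ginis [9]–[11] have recently treated several structured families. To our knowledge, the corresponding question for a prescribed clustering has not been asked: *which eigenvalues can govern the disagreement within clusters of given sizes?*

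We give an exact answer for clusters of at most two agents, including the dependence on the coefficient of [2]. We also give an exact answer for clusters of any size that are induced by an abelian symmetry group (Theorem 1). Symmetries are a well-known source of clusters [12]. Without symmetry, and with at least two non-singleton clusters, Theorem 2 gives the least possible damping at every frequency, up to a factor depending only on the largest cluster size. The answer differs from Karpelevich's region of order $n$. For instance, nine agents can sustain an oscillation of any period up to nine, but within three clusters of three the periods $5$, $7$ and $8$ are impossible for an undamped mode.

## II. Preliminaries

Let $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_K\}$ be a partition of $\{1,\dots,n\}$. Write $n_k=|\mathcal C_k|$ and assume $M:=\max_k n_k\ge2$. Let $K_b$ be the number of clusters with $n_k\ge b$. Let $\mathcal S\subset\mathbb C^n$ consist of the vectors that are constant on each cluster.

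**Definition 1.** [1] A stochastic matrix $P$ has *inter-cluster common influence* if, for all $k,l$, the sum $\bar p_{kl}=\sum_{j\in\mathcal C_l}p_{ij}$ is the same for every $i\in\mathcal C_k$. Equivalently, $P\mathcal S\subseteq\mathcal S$.

**Definition 2.** A number $\lambda$ is a *transverse eigenvalue* of such a matrix if $Pz-\lambda z\in\mathcal S$ for some $z\notin\mathcal S$. The set of transverse eigenvalues of all such matrices is denoted by $\Theta_{\mathcal C}$.

**Remark 1.** Under (1), the differences $x_i-x_j$ within clusters obey a closed linear system, whose eigenvalues are the transverse ones. The coefficient of [2] is
$$\tau_{\mathcal C}(P)=\frac12\max_k\max_{i,j\in\mathcal C_k}\sum_{l=1}^n|p_{il}-p_{jl}|,$$
and its submultiplicativity gives $|\lambda|\le\tau_{\mathcal C}(P)\le1$. For $0\le\tau\le1$, replacing $P$ by $\tau P+(1-\tau)\mathbf 1\mathbf 1^T/n$ multiplies both $\lambda$ and $\tau_{\mathcal C}(P)$ by $\tau$. Hence the compact set $\Theta_{\mathcal C}$ is determined by its radial function
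$$r_{\mathcal C}(\theta)=\max\{\rho\ge0:\rho e^{\mathrm i\theta}\in\Theta_{\mathcal C}\}.$$

For integers $a\ge1$ and $b\ge2$, put $\Omega=2\pi/b$ and $\omega=e^{\mathrm i\Omega}$.

**Definition 3.** An *$(a,b)$-polygon* is a set $Q=\operatorname{conv}\{\omega^jz_k:j\in\mathbb Z,\ 1\le k\le a\}\neq\{0\}$ in $\mathbb C$. Let $R_{a,b}$ be the set of $\lambda$ such that $\lambda Q\subseteq Q$ for some $(a,b)$-polygon $Q$.

The set $R_{a,b}$ is a compact subset of the closed unit disc $\mathbb D$. It is star-shaped about $0$, invariant under conjugation, and increasing in $a$. Its radial function is denoted by $r_{a,b}$.

**Lemma 1.** *If $a\le K_b$, then $R_{a,b}\subseteq\Theta_{\mathcal C}$. If $a$ of the cluster sizes are divisible by $b$, the realizing matrices can be chosen to commute with a permutation whose cycles are the clusters.*

**Proof.** For $\lambda\in R_{a,b}$, write $\lambda z_k=\sum_{l,j}c_{klj}\omega^jz_l$ as a convex combination. Take clusters $\mathcal C_1,\dots,\mathcal C_a$ of size at least $b$, and label the agents of each consecutively modulo $b$. An agent of $\mathcal C_k$ with label $u$ spreads the weight $c_{klj}$ evenly over the agents of $\mathcal C_l$ with label $u+j$. Agents in the remaining clusters keep their own states.

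This matrix has common influence. The vector with entries $\omega^uz_k$ on the chosen clusters and zero elsewhere is an eigenvector for $\lambda$ outside $\mathcal S$. If $b$ divides the chosen sizes, shifting every cluster cyclically preserves the matrix. $\square$

We next define the function that will describe $R_{a,b}$. Let $F_a$ be the set of all rationals with denominator at most $a$. We use two standard facts [13, Ch. III]. Reduced fractions $p/q,\,p'/s\in F_a$ are adjacent exactly when $|qp'-ps|=1$ and $q+s>a$. The only element of $F_{a+1}$ that can lie between them is $(p+p')/(q+s)$.

Set $\varrho_{a,b}(\theta)=1$ for $\theta\in\Omega F_a$. Otherwise, let $p/q$ and $p'/s$ be the two neighbors of $\theta/\Omega$ in $F_a$, named so that $q\le s$, and put
$$d=\lfloor a/q\rfloor,\quad \alpha=|q\theta-p\Omega|,\quad B=|s\theta-p'\Omega|,\quad \beta=B/d.$$
Then $s\alpha+qd\beta=\Omega$, and both $s$ and $qd$ lie in $(a/2,a]$. So $\alpha+\beta=\Omega$ if $a=1$, and $\alpha+\beta\le\pi/2$ if $a\ge2$. Define $\varrho_{a,b}(\theta)$ as the unique root in $[0,1)$ of
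$$\varrho^{\,q}\sin\beta+\varrho^{\,s/d}\sin\alpha=\sin(\alpha+\beta).\tag{2}$$

Equation (2) has a useful convex form. Fix $0<\rho<1$ and put $\gamma=-\log\rho$. The line through $\rho^{-q}e^{-\mathrm i\alpha}$ and $1$ is $\{e^{g(t)+\mathrm it}:t\in J\}$, where $J\supset[-\alpha,0]$ is an open interval of length $\pi$ and
$$e^{-g(t)}=\frac{\sin(\alpha+t)-\rho^q\sin t}{\sin\alpha}.\tag{3}$$
Put $g=+\infty$ outside $J$. The right side of (3) is a sinusoid, so $g$ is convex. Also $g(0)=0$ and $g(-\alpha)=q\gamma$. Comparing (2) and (3) gives
$$\rho\le\varrho_{a,b}(\theta)\iff d\,g(B/d)\le s\gamma.\tag{4}$$
By convexity, $d\,g(B/d)$ is nonincreasing in $d$.

**Lemma 2.** *(i) $\varrho_{a,b}\le\varrho_{a+1,b}$.*

*(ii) If $(a,b)\ne(1,2)$ and $\delta=\operatorname{dist}(\theta,\Omega F_a)$, then*
$$\frac{\pi\delta}{4ab}\le1-\varrho_{a,b}(\theta)\le\frac{4\pi\delta}{ab}.$$

**Proof.** (i) We may assume $\theta\notin\Omega F_{a+1}$ and $\rho:=\varrho_{a,b}(\theta)>0$. If the neighbors do not change, $d$ does not decrease and (4) applies. Otherwise the mediant replaces one of them. Convexity gives $q\gamma\ge-\alpha g'(0)$ and $s\gamma=d\,g(B/d)\ge Bg'(0)$.

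If $B>\alpha$, the data $(q,s,\alpha,B)$ become $(q,q+s,\alpha,B-\alpha)$, and
$$d\,g\big((B-\alpha)/d\big)\le d\,g(B/d)-\alpha g'(0)\le(q+s)\gamma.$$
Since $d$ does not decrease, (4) applies again.

If $B<\alpha$, the data become $(s,q+s,B,\alpha-B)$. Now $g(-B)\ge-Bg'(0)\ge-s\gamma$, which by (3) reads
$$\rho^s\sin(\alpha-B)+\rho^{q+s}\sin B\le\sin\alpha.$$
This is the inequality on the right of (4) for the new data with $d$ replaced by $1$, which suffices.

(ii) Assume $\delta>0$. The distances from $\theta$ to its neighbors in $\Omega F_a$ are $\alpha/q$ and $B/s$. Their product divided by their sum is $d\alpha\beta/\Omega$, which therefore lies in $[\delta/2,\delta]$. By (2), some $t$ between $q$ and $s/d$, and hence in $[a/(2d),a/d]$, satisfies
$$\varrho^{\,t}=\frac{\sin(\alpha+\beta)}{\sin\alpha+\sin\beta}=\frac{\cos\frac{\alpha+\beta}2}{\cos\frac{\alpha-\beta}2}.$$
Since $\alpha+\beta\le2\pi/3$, both cosines lie in $[1/2,1]$, and they differ by $2\sin\frac\alpha2\sin\frac\beta2\in[\alpha\beta/4,\alpha\beta/2]$. Thus
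$$\frac ad(1-\varrho)\ge1-\varrho^{\,t}\ge\frac{\alpha\beta}4,\qquad \frac a{2d}(1-\varrho)\le\varrho^{-t}-1\le\alpha\beta,$$
and both bounds follow. $\square$

## III. Transverse Eigenvalue Analysis

### A. Symmetric Polygon Lemma

Both of our theorems rest on the following result.

**Lemma 3.** *For all $a\ge1$ and $b\ge2$, $r_{a,b}=\varrho_{a,b}$.*

**Remark 2.** For $b=1$, equation (2) is the polar form of Karpelevich's boundary [7], and the construction below corresponds to the realizing matrices of [8]. The upper bound proceeds through contacts, vertex replacements, a projective deformation and convexity. This outline comes from the case $b=1$ [4], [5], and we recall that Verbeken and Ginis have reworked that case along the same lines. We claim no novelty for the outline. Since the classical statement does not cover symmetric polygons, every step is proved here.

**Proof.** If $\theta=\Omega p/q$ with $q\le a$, a regular $qb$-gon shows that $r_{a,b}(\theta)=1$. Conversely, if $e^{\mathrm i\theta}Q\subseteq Q$, then $e^{\mathrm i\theta}$ permutes the at most $a$ orbits of vertices of largest modulus, so $\theta\in\Omega F_a$. From now on assume $\theta\notin\Omega F_a$, so that $r_{a,b}(\theta)<1$.

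We use induction on $a$. The set $R_{1,b}$ is the convex hull of the powers of $\omega$, whose radial function is given by (2). Let $a\ge2$.

*Lower bound.* By conjugation, assume $p/q<\theta/\Omega<p'/s$. Put $\rho=\varrho_{a,b}(\theta)$, $\lambda=\rho e^{\mathrm i\theta}$, $A=\omega^{-p}\lambda^q$ and $\zeta=A\rho^{-s/d}e^{\mathrm i\beta}$. Equality in (4) says that $1\in[A^{-1},A^{-1}\zeta]$, that is, $A\in[1,\zeta]$. Moreover, $\zeta^d=\omega^{p'-pd}\lambda^{qd-s}$.

Take the points $\lambda^i\zeta^j$ with $0\le i<q$ and $0\le j<d$. If $s>qd$, add the points $\lambda^i\zeta^d$ with $0\le i<s-qd$. These $\max(qd,s)\le a$ points generate an $(a,b)$-polygon $Q$. It contains $\zeta^d$ also when $s\le qd$, because $qd-s<q$. Up to a power of $\omega$, multiplication by $\lambda$ sends each listed point to another listed point or to $A\zeta^j\in[\zeta^j,\zeta^{j+1}]$ with $j<d$. Hence $\lambda Q\subseteq Q$.

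*Upper bound.* Now put $\rho=r_{a,b}(\theta)$ and $\lambda=\rho e^{\mathrm i\theta}$. If $\lambda\in R_{a-1,b}$, induction and Lemma 2(i) finish the proof, so assume otherwise. Call an $(a,b)$-polygon $Q$ *admissible* if $\lambda Q\subseteq Q$. Since $\pi\mathbb Z\subseteq\Omega F_2$, the number $\lambda$ is not real. Thus every admissible polygon has $0$ in its interior, and it has exactly $ab$ vertices because $\lambda\notin R_{a-1,b}$. We call the vertices of $\lambda Q$ *marks*.

*Step 1: In every admissible $Q$, each mark lies on $\partial Q$ and each side contains a mark.*

Call a vertex $v$ slack if $\lambda v$ is interior to $Q$, and tight otherwise. Suppose some admissible polygon has a slack vertex, and choose one with the fewest tight vertices. It has a tight vertex, since otherwise $\rho$ could be increased.

Multiply the slack vertices by $1+\epsilon$ for small $\epsilon>0$. The new polygon is admissible, these vertices remain slack, and their old positions become interior points. By minimality, the image of a tight vertex cannot be a convex combination of vertices with positive weight on a slack one. So the tight vertices span an invariant polygon with fewer than $a$ orbits, a contradiction.

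The polar polygon $\{u:\operatorname{Re}(uz)\le1\text{ for all }z\in Q\}$ is also admissible. Tightness of its vertices means that every side of $Q$ touches $\lambda Q$, and hence contains a mark.

*Step 2: A normal form.*

List the vertices counterclockwise as $z_j$, $j\in\mathbb Z$, with $z_{j+a}=\omega z_j$. Call $[z_{j-1},z_j]$ side $j$. An admissible polygon is *normal of type $m$*, where $1\le m\le a$, if for a suitable choice of $z_0$ its marks $y_j$, with $y_{j+a}=\omega y_j$, satisfy
$$y_j\in(z_{j-1},z_j)\quad(1\le j\le m),\qquad y_j=z_j\quad(m<j\le a).\tag{5}$$
We show that a normal polygon exists, possibly after replacing $\lambda$ by $\bar\lambda$.

By compactness, choose an admissible $Q$ of least area subject to $1\in Q\subseteq\mathbb D$. Along $\partial Q$, write $\mathsf v$ for a vertex that is not a mark, $\mathsf m$ for a mark that is not a vertex, and $\mathsf c$ for a point that is both. The letters $\mathsf v$ and $\mathsf m$ are equally numerous, and by Step 1 no two $\mathsf v$'s are consecutive. If there is no $\mathsf c$, the letters alternate and (5) holds with $m=a$.

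Otherwise, the $\mathsf c$'s cut $\partial Q$ into arcs. All changes below are made simultaneously on rotated copies. Delete the $\mathsf v$'s of one arc from the vertex list and insert its $\mathsf m$'s. The resulting polygon $Q'$ satisfies $\lambda Q\subseteq Q'\subseteq Q$, so it is invariant. Since it cannot have fewer vertices, every arc has at least as many $\mathsf m$'s as $\mathsf v$'s. The totals agree, so every arc has equally many of each. By minimality of the area, an arc containing a $\mathsf v$ must contain a power of $\omega$. Up to rotation, there is therefore just one such arc.

If this arc begins with $\mathsf v$, replacing that vertex by the following $\mathsf m$ again gives a smaller polygon between $\lambda Q$ and $Q$. So that vertex is a power of $\omega$. The same holds if the arc ends with $\mathsf v$. The arc contains only one power of $\omega$, so it cannot do both. Its word is balanced and avoids $\mathsf{vv}$, and hence equals $(\mathsf{mv})^m$ or $(\mathsf{vm})^m$. Conjugation exchanges these words, and the first gives (5).

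*Step 3: Return times.*

From now on, let $Q$ be a normal polygon of least type $m$, with no condition on its area. Put $I=\{1,\dots,m\}$. Multiplication by $\lambda$ preserves cyclic order, so $y_j=\lambda z_{j-\kappa}$ for some integer $\kappa$. Choose increasing real arguments $\phi_j$ of $z_j$ with $\phi_{j+a}=\phi_j+\Omega$. Adjust $\kappa$ by a multiple of $ab$ so that
$$\psi_j:=\phi_{j-\kappa}+\theta\in(\phi_{j-1},\phi_j].$$

Every cycle of $j\mapsto j+\kappa$ modulo $a$ meets $I$, since $\rho<1$. For $0\le i\le m$, let $h_i\ge1$ be least such that $i+h_i\kappa$ is congruent to an element $\sigma(i)$ of $I$. For $i\in I$, the residues $i+j\kappa$ with $0\le j<h_i$ form the *tower* of $i$. The towers partition $\mathbb Z/a\mathbb Z$, and $\sigma$ permutes $I$.

Along a tower we have $z_{i+j\kappa}=\lambda^jz_i$, and $y_{\sigma(i)}$ equals $\lambda^{h_i}z_i$ times a power of $\omega$. Whenever we move some of $z_1,\dots,z_m$, we move the other vertices and the marks so as to keep these relations. The new polygon is admissible as soon as it contains the new $y_1,\dots,y_m$.

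We claim that the tower of $m$ contains $0$. Suppose not; then $2\le m<a$. Move $z_m$ to $(1-t)z_m+ty_m$, obtaining a polygon $Q(t)$. The vertices $z_0,\dots,z_{m-1}$ and the lines of sides $1,\dots,m$ stay fixed. Among $y_1,\dots,y_m$, only $y_{\sigma(m)}$ moves, and it does so linearly within $\lambda Q$. So $Q(t)$ is admissible for small $t>0$, and by Step 1 this mark moves along its side.

That side therefore contains two marks of $Q$, which by (5) forces $\sigma(m)=1$. Hence $y_1(t)\in[z_0,y_1]$ for $0\le t\le1$ and slightly beyond, so $y_1(t)\in(z_0,z_1)$ for $0\le t\le1$. All these $Q(t)$ are admissible, so their $ab$ vertices remain distinct and keep their cyclic order. Then $Q(1)$ is normal of type $m-1$, a contradiction.

Write $h=h_0$ and $\Delta=\sigma(0)$. By the claim, $\sigma(m)=\Delta$ and $h_m=h+f$, where $f\ge0$ and $m+f\kappa\equiv0\pmod a$. We next show that
$$(h_i,\sigma(i))=\begin{cases}(h,\ i+\Delta),&0\le i\le m-\Delta,\\(h+f,\ i+\Delta-m),&m-\Delta<i\le m.\end{cases}\tag{6}$$
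This is immediate if $m=a$. Otherwise, shift the pair $(i-1,i)$ repeatedly by $\kappa$ until one member enters $I$. Both enter together unless the pair is then at $(0,1)$ or at $(m,m+1)$.

For the first line of (6), induct upward from $0$. The two exceptions would give $h_{i-1}>h$ and $\sigma(i-1)=m$, contrary to the induction hypothesis. For the second line, induct downward from $m$. The first exception is impossible because $\sigma(i)>1$. The second is impossible because the element of $I$ sent to $m$ is $m-\Delta$, or $m$ itself if $\Delta=m$. This proves (6).

Summing the tower heights gives $a=mh+\Delta f$. Define integers $w,w'$ by $h\kappa=\Delta+wa$ and $m+f\kappa=w'a$. Eliminating $\kappa$ yields
$$hw'-fw=1.\tag{7}$$
Put $A=\omega^{-w}\lambda^h$ and $E=\omega^{-w'}\lambda^f$, so that $z_0=Ez_m$. Extend $x_i=z_i$ $(0\le i\le m)$ to all integers by $x_{i-m}=Ex_i$. By (6), $y_i=Ax_{i-\Delta}$ for $i\in I$, and therefore
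$$Ax_{i-\Delta}\in(x_{i-1},x_i)\qquad(i\in\mathbb Z).\tag{8}$$
The broken line $(x_i)$ turns strictly left at every vertex. Only $x_0$ needs checking. The point $x_{-1}=Ez_{m-1}$ lies in $Q$ and precedes $x_0$ in argument, so it is not on side $1$. It is thus strictly to the left of that side.

*Step 4: $\Delta=1$ or $\Delta=m$.*

Suppose $2\le\Delta\le m-1$. We will perturb the $x_i$ slightly, keeping $x_{i-m}=Ex_i$, so that each $Ax_{i-\Delta}$, $i\in I$, stays on the line $x_{i-1}x_i$, except for one that moves to the inner side. This gives an admissible polygon contradicting Step 1.

The argument does not depend on orientation. Reading the sequence backward from $x_m$ replaces $(E,A,\Delta)$ by $(E^{-1},AE,m+1-\Delta)$. So we may assume $2\Delta\le m+1$.

For $2\le i\le\Delta$, let $\ell_i$ be a nonzero real affine function vanishing on the line through $A^{-1}x_{i+\Delta-1}$ and $A^{-1}x_{i+\Delta}$. By (8) and the strict turns, this line contains $x_i$ and has $x_{i-1},x_{i+1}$ strictly on the same side. We can thus take $\ell_i>0$ on $Q\setminus\{x_i\}$.

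Put $c_i=Ax_{i-\Delta}$ for $2\le i\le\Delta$, and $c_{\Delta+1}=x_{\Delta+1}$. Let $x_1(t)=x_1+t(x_0-x_1)$. Define affine functions
$$L_2^t(z)=\pm\det\big(c_2-x_1(t),\,z-c_2\big),$$
$$L_{i+1}^t=L_i^t(c_{i+1})\,\ell_i-\ell_i(c_{i+1})\,L_i^t\qquad(2\le i\le\Delta),$$
with the sign chosen so that $L_2^0\ge0$ on $Q$. Each $L_i^t$ is affine in $t$ and vanishes at $c_i$. Moreover,
$$L_{i+1}^t(c_i)=L_i^t(c_{i+1})\ell_i(c_i),\qquad L_{i+1}^t(x_i)=-\ell_i(c_{i+1})L_i^t(x_i).\tag{9}$$
By induction, $L_i^0$ vanishes on $[x_{i-1},x_i]$ and is positive on the rest of $Q$.

For small $|t|$ and $2\le i\le\Delta$, let $x_i(t)$ be the common zero of $L_i^t$ and $\ell_i$. It is also a zero of $L_{i+1}^t$. Keep $x_{\Delta+1},\dots,x_m$, and hence $x_0$, fixed. The $m$ contacts behave as follows.

- For $2\le i\le\Delta$, the mark $c_i$ does not move, because $\Delta<i-\Delta+m\le m$. The new side lies on $\{L_i^t=0\}$ and still passes through $c_i$.
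- For $i=1$ and $\Delta+2\le i\le m$, the line of the side is unchanged. Its mark is either fixed or comes from a point moving along some $\{\ell_j=0\}$, so it stays on that line.
- For $i=\Delta+1$, the mark is strictly on the inner side exactly when $\Phi(t):=L_{\Delta+1}^t(Ax_1(t))>0$.

The function $\Phi$ is a polynomial of degree at most two with $\Phi(0)=0$. If $\Phi(1)>0$, then $\Phi$ is positive at points arbitrarily close to $0$, as required.

To evaluate $\Phi(1)$, we claim that $L_i^1>0$ at $x_i,\dots,x_{\Delta+1}$ for $2\le i\le\Delta$. For $i=2$, the zero line is the chord from $x_0$ to $c_2$. The listed vertices lie strictly on its positive side, since $\Delta+1<ab$. If the claim holds for some $i<\Delta$, then (9) shows that $L_{i+1}^1$ is positive at $c_i$ and negative at $x_i$. It also vanishes at $c_{i+1}\in(x_i,x_{i+1})$. Its zero line thus crosses both open sides at $x_i$ and separates $x_i$ from all other vertices. This proves the claim.

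Since $Ax_1(1)=c_\Delta$, (9) now gives $\Phi(1)=L_\Delta^1(x_{\Delta+1})\,\ell_\Delta(c_\Delta)>0$.

*Step 5: Conclusion.*

Suppose $\Delta=1$, so that $y_i=Az_{i-1}$ for $i\in I$. Put $(q,p)=(h,w)$ and $(s,p')=(mh+f,\,mw+w')$. Then $q\le s=a$ and $m\le\lfloor a/q\rfloor$. Following the real arguments along the towers, and writing $t_i=\phi_i-\psi_i>0$, we find
$$q\theta-p\Omega=\psi_i-\phi_{i-1}>0,\qquad p'\Omega-s\theta=\sum_{i=1}^mt_i.$$
By (7), $p/q$ and $p'/s$ are the neighbors of $\theta/\Omega$ in $F_a$, and the displayed quantities are $\alpha$ and $B$. The points $z_{i-1}/y_i=A^{-1}$, $1$ and $z_i/y_i$ are collinear. Hence $\log|z_i/y_i|=g(t_i)$. Also $\prod_{i\in I} z_i/y_i=(EA^m)^{-1}$ has modulus $\rho^{-s}$.

Suppose instead that $\Delta=m\ge2$, so that $y_i=AEz_i$ for $i\in I$. Put $(q,p)=(h+f,\,w+w')$ and $(s,p')=(mq-f,\,mp-w')$. Then $a=mq$ and $q<s\le a<q+s$. With $t_i=\psi_i-\phi_{i-1}>0$,
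$$p\Omega-q\theta=\phi_i-\psi_i>0,\qquad s\theta-p'\Omega=\sum_{i=1}^mt_i.$$
Again (7) identifies the neighbors, and these quantities are $\alpha$ and $B$. The conjugates of $z_i/y_i$, $1$ and $z_{i-1}/y_i$ are collinear, so $\log|z_{i-1}/y_i|=g(t_i)$. Also $\prod_{i\in I}z_{i-1}/y_i=E(AE)^{-m}$ has modulus $\rho^{-s}$.

In both cases $m\le d$, and Jensen's inequality gives
$$s\gamma=\sum_{i=1}^mg(t_i)\ge m\,g(B/m)\ge d\,g(B/d).$$
By (4), $\rho\le\varrho_{a,b}(\theta)$. $\square$

### B. The Eigenvalue Region

By Lemma 3, $R_{a,b}=\{\rho e^{\mathrm i\theta}:0\le\rho\le\varrho_{a,b}(\theta)\}$ is given explicitly by (2). Our first theorem collects the exact results.

**Theorem 1.** *(i) Suppose every cluster has at most two agents, and let $0\le\tau\le1$. The transverse eigenvalues of stochastic matrices with inter-cluster common influence and $\tau_{\mathcal C}(P)\le\tau$ form exactly the set $\tau R_{K_2,2}$. In particular, $\Theta_{\mathcal C}=R_{K_2,2}$.*

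*(ii) For arbitrary cluster sizes, let $D_b$ be the number of $k$ with $b\mid n_k$. Consider the stochastic matrices that commute with some abelian permutation group whose orbits are the clusters. They have inter-cluster common influence, and their transverse eigenvalues form exactly the set*
$$\bigcup_{b\ge2,\ D_b\ge1}R_{D_b,b}.$$

For general matrices and cluster sizes, the region is controlled by the set of angles
$$\Gamma=\Big\{\frac{2\pi p}{qb}:\ p\in\mathbb Z,\ b\ge2,\ 1\le q\le K_b\Big\}.$$

**Theorem 2.** *Suppose $K_2\ge2$, and put $c_M=(32M^3)^{1-M}/(8\pi)$. Then, for every $\theta$,*
$$c_M\,\frac{\operatorname{dist}(\theta,\Gamma)}{K_2}\ \le\ 1-r_{\mathcal C}(\theta)\ \le\ 4\pi\,\frac{\operatorname{dist}(\theta,\Gamma)}{K_2}.$$

**Remark 3.** If $K_2=1$, the block of $P$ on the only non-singleton cluster is a multiple of a stochastic matrix, and $\Theta_{\mathcal C}$ is Karpelevich's region of order $M$. The case excluded from Theorem 2 is thus the classical one.

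We give some consequences before proving the two theorems.

**Corollary 1.** *Suppose $K_2\ge2$. A number $\lambda$ of modulus one belongs to $\Theta_{\mathcal C}$ if and only if $\lambda^{qb}=1$ for some $q\ge1$ and $b\ge2$ such that $q$ of the clusters have at least $b$ agents each.*

**Example 1.** Take $K\ge2$ clusters of size $M$. A divisor of $qb$ is the product of a divisor of $q$ and a divisor of $b$. So the possible periods of undamped transverse modes are the numbers $uv$ with $1\le u\le K$ and $1\le v\le M$. For $K=M=3$ they are $1,2,3,4,6,9$.

**Example 2.** Take three clusters of two agents and $\theta=2\pi/5$. The neighbors of $2/5$ in $F_3$ are $1/2$ and $1/3$, so $q=2$, $s=3$, $d=1$ and $\alpha=\beta=\pi/5$. Equation (2) becomes
$$\varrho^2+\varrho^3=\frac{1+\sqrt5}2,\qquad\varrho\approx0.918.$$
A transverse eigenvalue with this argument satisfies $|\lambda|\le\varrho\,\tau_{\mathcal C}(P)$, and the constant is optimal. Neither the coefficient alone nor Karpelevich's region of order six rules out modulus one here.

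**Example 3.** By Definition 3, $R_{a,2}$ is the set of eigenvalues of real $a\times a$ matrices whose absolute row sums are at most one. Lemma 3 therefore also describes the spectra of discrete-time averaging with signed weights, a counterpart of the model in [14]. For $a=2$ it gives the square $|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|\le1$, familiar from the theory of invariant polyhedra [15].

**Proof of Theorem 1.** (i) Write the two-agent clusters as $\{k^+,k^-\}$. Given $z\notin\mathcal S$ with $Pz-\lambda z\in\mathcal S$, put $v_k=z_{k^+}-z_{k^-}$ and $u_{kl}=p_{k^+l^+}-p_{k^-l^+}$. Common influence gives
$$\lambda v_k=\sum_lu_{kl}v_l,\qquad\max_k\sum_l|u_{kl}|=\tau_{\mathcal C}(P).$$
Thus $Q=\operatorname{conv}\{\pm v_k\}$ satisfies $\lambda Q\subseteq\tau Q$, and $\lambda\in\tau R_{K_2,2}$. The converse follows from Lemma 1 and Remark 1.

(ii) Decompose $\mathbb C^n$ into the spaces $V_\chi=\{z:z_{\sigma(i)}=\chi(\sigma)z_i\text{ for all }\sigma,i\}$, where $\chi$ runs over the characters of the group. Each is $P$-invariant, and the trivial character gives $\mathcal S$. So $P$ has common influence, and a transverse eigenvalue $\lambda$ has an eigenvector $z\in V_\chi$ with $\chi$ of order $b\ge2$.

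If $z$ does not vanish on $\mathcal C_k$, then $\chi$ is trivial on the stabilizer of a point of $\mathcal C_k$. Hence $b\mid n_k$, and the entries of $z$ on $\mathcal C_k$ form one orbit under multiplication by $\omega$. The convex hull of all entries is then a $\lambda$-invariant $(D_b,b)$-polygon. Lemma 1 gives the converse. $\square$

Without symmetry, an eigenvector gives an irregular polygon for each cluster. We will compress each polygon to a single point, with errors absorbed by a disc. The next lemma handles the resulting figure.

**Lemma 4.** *Let $Z$ be the convex hull of $\mathbb D$ and points $w_1,\dots,w_a$, where $|w_1|\ge8$. If $\mu=|\mu|e^{\mathrm i\varphi}$ satisfies $\mu Z\subseteq Z$, then*
$$1-|\mu|\ge\frac{\operatorname{dist}(\varphi,2\pi F_a)}{8\pi a}.$$

**Proof.** Clearly $|\mu|\le1$, so assume that the distance $\delta$ in the statement is positive. We use $1-|\mu|^t\le t(1-|\mu|)$ for integers $t\ge0$.

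*Case 1: $a=1$.* Let $t=\lceil\pi/(2\delta)\rceil$, so that $t\delta\in[\pi/2,\pi]$. A point of $Z$ making an angle of at least $\pi/2$ with $w_1$ lies in $\mathbb D$. Hence $|\mu|^t\le1/8$ and $1-|\mu|\ge7\delta/(8\pi)$.

*Case 2: $a\ge2$ and $\mathbb D\not\subseteq\operatorname{conv}\{w_j\}$.* There is a unit complex number $u$ with $\operatorname{Re}(uz)\le1$ on $Z$. Since $\pi\mathbb Z\subseteq2\pi F_a$, we have $|\sin\varphi|\ge2\delta/\pi$. Put $\xi_t=\arg(uw_1)+t\varphi$. Summing geometric series gives
$$\sum_{t=0}^{T-1}(\cos\xi_t+1)\Big(\cos\xi_t-\frac14\Big)=\sum_{t=0}^{T-1}\Big(\frac14+\frac34\cos\xi_t+\frac12\cos2\xi_t\Big)\ge\frac T4-\frac2{|\sin\varphi|}.$$
So $\cos\xi_t>1/4$ for some $t\le8/|\sin\varphi|$. As $\mu^tw_1\in Z$, this forces $|\mu|^t\le1/2$. Hence $1-|\mu|\ge|\sin\varphi|/16\ge\delta/(8\pi)$.

*Case 3: $\mathbb D\subseteq\operatorname{conv}\{w_j\}$.* We claim that $Q=\operatorname{conv}\{\pm\sqrt{w_j}\}$ contains both square roots of every $z\in Z$. Such a $z$ lies in a triangle formed by $0$ and a side $[v,v']$ of $Z$. After a complex rescaling, assume that this side lies on $\operatorname{Re}z=1$, and take principal roots. The chord $[\sqrt v,\sqrt{v'}]$ lies in the convex set $\{\zeta:\operatorname{Re}(\zeta^2)\ge1,\ \operatorname{Re}\zeta>0\}$. The point $\sqrt z$ lies in the sector spanned by this chord, and $\operatorname{Re}z\le1$, so it is not beyond the chord. This proves the claim.

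It follows that $\sqrt\mu\in R_{a,2}$. Lemmas 2(ii) and 3 give $1-|\mu|\ge1-\sqrt{|\mu|}\ge\pi\delta/(16a)$. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $2\pi p/(qb)$, with $q\le K_b$, be a point of $\Gamma$ nearest to $\theta$. If $qb\le K_2$, this point lies in $\pi F_{K_2}$, and we apply Lemmas 1, 2(ii) and 3 to $R_{K_2,2}$. Otherwise $bK_b>K_2\ge2$, and we apply them to $R_{K_b,b}$.

*Lower bound.* Let $\lambda=\rho e^{\mathrm i\theta}$ and $z\notin\mathcal S$ satisfy $Pz-\lambda z\in\mathcal S$. Put $Q_k=\operatorname{conv}\{z_i:i\in\mathcal C_k\}$. By common influence, a translate of $\lambda Q_k$ lies in the Minkowski sum $\sum_l\bar p_{kl}Q_l$. Define
$$H_k(\phi)=\max_{\zeta\in Q_k}\operatorname{Re}(\zeta e^{-\mathrm i\phi}),\qquad \hat H_k(b)=\frac1{2\pi}\int_0^{2\pi}H_k(\phi)e^{\mathrm ib\phi}\,d\phi,\qquad\Lambda_k=\hat H_k(0).$$
The function $\sum_l\bar p_{kl}H_l(\phi)-\rho H_k(\phi-\theta)$ becomes nonnegative after subtracting a first harmonic. The Fourier coefficients of a nonnegative function are bounded by its mean. Hence, for $b\ge2$,
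$$\Big|\sum_l\bar p_{kl}\hat H_l(b)-\rho e^{\mathrm ib\theta}\hat H_k(b)\Big|\le\varepsilon_k:=\sum_l\bar p_{kl}\Lambda_l-\rho\Lambda_k.\tag{10}$$

We next find a large coefficient for each polygon. The distribution $H_k+H_k''$ is a positive measure with at most $n_k$ atoms, namely the side lengths of $Q_k$ placed at the outer normals. Here a segment has two sides. Its Fourier coefficients are $\nu(b)=(1-b^2)\hat H_k(b)$. In particular, $|\hat H_k(b)|\le\Lambda_k$ for $b\ge2$, and $\Lambda_k>0$ unless $Q_k$ is a point.

The Toeplitz matrix $(\nu(i-j))_{0\le i,j\le n_k}$ has rank at most $n_k$, so it is not strictly diagonally dominant. Since $\nu(0)=\Lambda_k$ and $\nu(1)=0$, each $k$ with $\Lambda_k>0$ has an index $b_k$ such that
$$2\le b_k\le n_k,\qquad|\hat H_k(b_k)|\ge\Lambda_k/M^3.\tag{11}$$

Scale $z$ so that $\max_k\Lambda_k=1$, and put $\eta_j=(32M^3)^{1-j}$. Among the clusters with $\Lambda_k>0$ and $1-\Lambda_k\le\eta_{b_k}$, choose $k_0$ with $b:=b_{k_0}$ least. Such clusters exist, since some $\Lambda_k$ equals $1$. Define
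$$d_k=1+\eta_b-\Lambda_k\ge\eta_b,\qquad w_k=\eta_{b-1}\hat H_k(b)/d_k.$$
Since $\Lambda_{k_0}\ge1/2$ and $d_{k_0}\le2\eta_b$, (11) gives $|w_{k_0}|\ge8$. If $n_k<b$, then either $\Lambda_k=0$, or $b_k<b$ and $d_k>\eta_{b_k}\ge\eta_{b-1}$. In both cases $|w_k|\le1$. Therefore the convex hull $Z$ of $\mathbb D$ and all the $w_k$ is already generated by $\mathbb D$ and $K_b$ of these points.

By (10), there are $u_k\in\mathbb D$ with
$$\rho e^{\mathrm ib\theta}d_kw_k=\sum_l\bar p_{kl}d_lw_l+\varepsilon_ku_k.$$
The coefficients of $w_l$ and $u_k$ on the right are nonnegative, and their sum is
$$1+\eta_b-\rho\Lambda_k\le d_k\big(1+(1-\rho)/\eta_b\big).$$
Since $0\in Z$, it follows that $\mu Z\subseteq Z$ for $\mu=\rho e^{\mathrm ib\theta}/\big(1+(1-\rho)/\eta_b\big)$. Lemma 4 now yields
$$\frac{2(1-\rho)}{\eta_b}\ge1-|\mu|\ge\frac{\operatorname{dist}(b\theta,2\pi F_{K_b})}{8\pi K_b}\ge\frac{2\operatorname{dist}(\theta,\Gamma)}{8\pi K_2}.$$
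As $\eta_b\ge\eta_M=8\pi c_M$, the proof is complete. $\square$

## IV. Conclusions

We have studied how the sizes of the clusters restrict the modes of intra-cluster disagreement under inter-cluster common influence. The region of these modes is now known exactly for clusters of at most two agents and for clusters induced by abelian symmetry. With at least two non-singleton clusters of bounded size, the least possible damping at a frequency is comparable to its distance from an explicit finite set of frequencies, divided by the number of those clusters.

The exact boundary for several clusters, some with three or more agents and with no symmetry imposed, is not determined here. The best dependence of the constant in Theorem 2 on $M$ also remains open.
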